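# SUBLINEAR TABLES FOR THE INTEGER PROGRAMMING PROBLEM OVER A FINITE ABELIAN GROUP, WITH A RANDOMIZED APPROXIMATION SCHEME AND EXACT METHODS FOR SMALL OR PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gomory's group problem asks for the cheapest way to write an element of an abelian group of order D as a nonnegative integer combination of n given elements. Gomory's recursion tabulates the whole group. Glover proposed a method that may stop well short of this, but gave no worst-case guarantee that it does.

We determine, up to a constant factor in the saved exponent, how much of the group must be tabulated when the table is chosen without looking at the costs. Put $\lambda=\log(2+n/\log D)$. Apart from logarithmic factors, a random table of $n+D^{1-1/(512\lambda)}$ elements suffices with constant probability, for every group and all nonnegative real costs. There are problems on which such a table needs $\frac12D^{1-6/\lambda}$ elements.

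The table yields a randomized $(1+\varepsilon)$-approximation algorithm with running time $\tilde O(n+\varepsilon^{-1}D^{1-1/(512\lambda)})$. The saving exceeds every power of $\log D$ whenever $\log n=o(\log D/\log\log D)$. With a smaller saving and an extra factor polynomial in n, we obtain exact optima for small integer costs and for randomly perturbed real costs.

The method extends to linear equations with nonnegative coefficients, and so to unbounded subset sum and change-making. We obtain no such time bound for exact optimization with arbitrary costs. Upper bounds on variables are handled only at the price of enlarging the group.

## 1. Introduction

Let G be a finite abelian group of order $D\ge2$, given as a product of cyclic groups. Let $g_0,g_1,\dots,g_n\in G$, and let $c\ge0$ be a cost vector. For an integer vector y, write $g(y)=\sum y_jg_j$. The group problem is

$$\text{(1)}\qquad \text{Minimize } cx \quad\text{subject to}\quad g(x)=g_0,\quad x\ge0 \text{ and integer}.$$

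Gomory [7] obtained (1) from a general integer program by dropping the sign restrictions on the variables of an optimal linear programming basis. Then D is the absolute value of the determinant of that basis.

We also consider the problem with additional equations,

$$\text{(2)}\qquad \text{Minimize } cx \quad\text{subject to}\quad g(x)=g_0,\quad Ax=b,\quad x\ge0 \text{ and integer}.$$

Here A is a nonnegative integer matrix, b is a positive integer vector, and G may be trivial.

Logarithms are to base 2. We denote the optimal value by OPT and put

$$w=\log D,\qquad \lambda=\log(2+n/w),\qquad \delta=\frac1{512\lambda}.$$

The notation $\tilde O$ suppresses factors polynomial in w, $\log n$, $\log(1/\varepsilon)$ and the bit lengths of the numerical data.

## 2. Solving (1) Without Generating the Group

Gomory's recursion solves (1) with $O(nD)$ group operations. Glover [6] generates partial solutions in order of cost and stops once two of them can be certified to combine into an optimum. He suggests that this may leave much of the group ungenerated. We ask how much can be left ungenerated in the worst case.

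Later work reduced (1) and related problems to convolutions [3, 5, 11, 13], and the subquadratic knapsack algorithm of [18] continues this line. These bounds are all at least linear in the relevant numerical parameter. Methods exponential in n, such as the recent subset sum algorithms [14, 17], fall below that parameter only when n is at most logarithmic in it.

There is also a known obstacle. Under the Strong Exponential Time Hypothesis, unbounded subset sum with target T has no $n^{O(1)}T^{1-\eta}$ algorithm for any fixed $\eta>0$ [11]. A saving in the exponent should therefore be expected to decay as n grows. We show that it need decay only logarithmically.

Call any subset $\mathcal T$ of G a *table*. It *supports* the zero vector. It supports a nonzero integer vector $y\ge0$ if $g(y)\in\mathcal T$ and y is either a unit vector or the sum of two nonzero supported vectors. A method that forms solutions by adding stored partial solutions, as Gomory's and Glover's do, can produce only vectors supported by the group elements it generates.

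**Theorem 1.** (a) Given G and $g_0,\dots,g_n$, one can choose at random, without reference to the costs, a table of size $\tilde O(n+D^{1-\delta})$ with the following property. If (1) is feasible, then for each real $c\ge0$ the table supports an optimal solution with probability at least 4/5.

(b) For every prime $P\ge67$ and integer $\ell\ge1$, there are data $G,g_0,\dots,g_n$ with $D=(64P)^\ell$ and $n=6\ell P$ for which the following holds. Suppose a random table is chosen without reference to the costs, and for each $c\in\{1,2\}^n$ supports an optimal solution with probability at least 1/2. Then its expected size is at least $\frac12D^{1-6/\lambda}$.

All our algorithms output either a feasible solution or nothing. Their stated guarantees hold with probability at least 2/3 whenever the problem is feasible.

**Theorem 2.** For integer $c\ge0$ and $0<\varepsilon\le1$, a solution of (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $\tilde O(n+\varepsilon^{-1}D^{1-\delta})$.

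**Theorem 3.** (a) If the costs are integers between 0 and M, where $M\ge1$, then (1) can be solved exactly in time $\tilde O(n\sqrt M\,D^{1-\delta/2})$.

(b) Suppose the costs are independent random variables on $[0,1]$ with densities at most $\phi$, the other data being arbitrary. Then (1) can be solved exactly with $\tilde O(n^2\phi D^{1-\delta/3})$ operations, counting real arithmetic and rounding at unit cost. Here the probability is also taken over the costs.

**Theorem 4.** Theorems 2 and 3(a) hold for problem (2) when D is replaced throughout by $S=D\prod_i(b_i+1)$, assumed to be at least 2.

Thus the saved exponent is constant for $n=O(\log D)$, and is $\Omega(1/\log\log D)$ when n is any fixed power of $\log D$. Savings of the same shape are known for satisfiability [4] and orthogonal vectors [1]. We know of no published bound of this kind for (1).

Several ingredients are borrowed.

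- The distinctness of the partial sums of a suitable optimum is Gomory's irreducibility property [8].
- Composite variables, and the combining of partial solutions, appear in Glover [6].
- Discarding most residues when a solution has many decompositions is the representation technique of Howgrave-Graham and Joux [9]. It was applied to worst-case inputs in [2, 15], and our collision estimate follows [2].
- The rounding of costs is that of Ibarra and Kim [10].

What we add is a way to confine an entire recursion to a small set, in any finite abelian group, while keeping that set structured enough for fast convolution.

## 3. The Algorithm

By a Smith normal form computation we may take

$$G=\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_m},\qquad 2\le d_1\mid d_2\mid\dots\mid d_m.$$

Put $s=\lfloor\delta w\rfloor$ and $K=\lceil14w\rceil$. Note that $D/2^s\le2D^{1-\delta}$.

An *atom* is a vector $2^ie_j$, where $e_j$ is a unit vector and $0\le i\le w$. We call j its index and i its level. A *run* is a sequence of atoms in which each term after the first has either

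- the same index as its predecessor, and a level that is equal or greater by one, or
- a larger index, and level 0.

A *block* is the sum of a subsequence, possibly empty, of a run of length at most $16s$. In particular, every nonnegative integer vector with coordinate sum at most $16s$ is a block.

The algorithm uses a family $\mathcal B$ of vectors and a set $W\subseteq G$. Both contain zero. There are three cases.

**Case 0: $s=0$.** Let $W=G$, and let $\mathcal B$ consist of zero and the atoms.

**Case A: $m>s\ge1$, and some prime $p\le13$ divides $d_{m-s}$.** Let W be the subgroup of elements whose last s coordinates are divisible by p, so that $G/W\cong\mathbb Z_p^s$. Let $\mathcal B$ consist of the blocks and of the atoms multiplied by p.

**Case B: all other situations.** Let $\mathcal B$ consist of the blocks. Call the last $\min(s,m)$ coordinates *upper* and the others *lower*.

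For each upper i and lower l, choose $a_{il}$ independently and uniformly in $\mathbb Z_{d_l}$. Change coordinates by the automorphism that fixes the lower coordinates and replaces each upper coordinate $u_i$ by

$$u_i+\sum_{l\text{ lower}}a_{il}\,(d_i/d_l)\,u_l \pmod{d_i}.$$

In the new coordinates, taken with $0\le u_i<d_i$, define

$$z(u)=\sum_{i\text{ upper}}u_iP_i,\qquad P_i=\prod_{l\text{ upper},\ l<i}2d_l .$$

Put $Q=16^s$ and choose a uniformly random prime q in $(Q,2Q]$. Let R consist of 0 and of $\lceil1600w^3\rceil$ residues modulo q, drawn independently and uniformly. Finally let

$$W=\{u\in G: z(u)\bmod q\in R\}.$$

The method has two further parameters, a cost unit $\mu>0$ and an integer $V\ge K$. Its instructions are as follows.

1. Construct $\mathcal B$ and W. Let Y be the set of pairs $(g(y),\lceil cy/\mu\rceil)$, for $y\in\mathcal B$, whose second component is at most V. Record one vector y for each pair.
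2. Put $X_0=\{(0,0)\}$. For $i=1,\dots,K-1$ compute
$$X_i=(X_{i-1}+Y)\cap(W\times\{0,\dots,V\}).$$
3. Among $(u,v)\in X_{K-1}$ and $(u',v')\in Y$ with $u+u'=g_0$, select a combination minimizing $v+v'$. If there is none, stop.
4. Trace $(u,v)$ back to $X_0$, scanning Y once at each stage. Output the sum of the K recorded vectors.

Since the variables have no upper bounds, any output is feasible for (1).

## 4. Propositions Justifying the Algorithm

Assume that (1) is feasible. An optimum exists, because each $x_j$ may be reduced modulo D. Let $x^*$ be the lexicographically smallest optimal solution.

**Proposition 1.** The elements $g(y)$, for integer $0\le y\le x^*$, are distinct. Moreover, $x^*$ is the sum of a run of length at most $2w$ in which no atom occurs more than twice.

*Proof.* Suppose $g(y)=g(y')$ for two different such vectors. Both $x^*+(y-y')$ and $x^*-(y-y')$ are feasible, and their average cost is OPT. Hence both are optimal, and one of them lexicographically precedes $x^*$. This contradiction proves the first assertion, and gives

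$$\text{(3)}\qquad \prod_j(1+x_j^*)\le D.$$

Put $h_j=\lfloor\log(1+x_j^*)\rfloor$. Then $x_j^*=(2^{h_j}-1)+r_j$ with $0\le r_j<2^{h_j}$. Expanding both terms in binary writes $x_j^*e_j$ as a sum in which each level $0,\dots,h_j-1$ occurs once or twice. List all these atoms by index and then by level. They form a run, whose length is at most $2\sum h_j\le2w$ by (3). ∎

By (3), $x^*$ has at most w positive coordinates, and its coordinate sum is less than D.

**Proposition 2.** The family $\mathcal B$ has size $\tilde O(n+\sqrt D)$ and can be listed within the same time bound.

*Proof.* There are at most $n(w+1)$ atoms, so it suffices to count blocks when $s\ge1$. Put $t=16s$. A run is determined by its nondecreasing sequence of indices, its first level, and one binary choice for each later term. A subsequence takes one more binary choice per term. The number of descriptions of blocks is therefore at most

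$$(w+1)\,4^t\binom{n+t}{t}\le(w+1)\bigl(4e(1+n/t)\bigr)^t .$$

The right side increases with t, and $t\le t_0=w/(32\lambda)$. Since $\lambda\ge1$,

$$4e(1+n/t_0)\le128e\,\lambda\,2^\lambda\le2^{11\lambda}.$$

Thus there are at most $(w+1)D^{11/32}$ descriptions. Each has length $O(w)$, and they can be enumerated directly. ∎

The next proposition shows that $x^*$ can be assembled without leaving W until the last step.

**Proposition 3.** With probability at least 4/5 there are vectors $0=y_0,y_1,\dots,y_K=x^*$ such that every $y_i-y_{i-1}$ lies in $\mathcal B$, and $g(y_i)\in W$ for all $i<K$.

*Proof.* A shorter chain may be padded at the beginning with zeros. Case 0 follows at once from Proposition 1.

*Case A.* Write $x^*=px'+x''$ with $0\le x_j''<p$. By binary expansion and (3), $px'$ is a sum of at most w atoms multiplied by p. Each of these has its image in W. The coordinate sum of $x''$ is at most $12w$.

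Olson's theorem [16] states that any sequence of $(p-1)s+1$ elements of $\mathbb Z_p^s$ has a nonempty subsequence with sum zero. Apply it in $G/W$. As long as the remaining part of $x''$ has coordinate sum above $12s$, we can remove from it a nonzero vector y with coordinate sum at most $12s+1$ and with $g(y)\in W$. Each vector removed is a block, and so is the final remainder. Placing the remainder last gives a chain of at most $13w+1\le K$ steps.

*Case B.* Write $h(u)=z(u)\bmod q$. We first show that for fixed $u\ne u'$ in G,

$$\text{(4)}\qquad \Pr[h(u)=h(u')]\le7w/Q .$$

If u and $u'$ agree in their lower coordinates, then they differ in their new upper coordinates.

Otherwise $m>s$, and $u_l\ne u_l'$ for some lower l. Since $d_l$ divides $d_{m-s}$, all its prime factors are at least 17. For each upper i, the element $a_{il}(d_i/d_l)(u_l-u_l')$ is uniform on a nontrivial subgroup of $\mathbb Z_{d_i}$ whose order divides $d_l$. That order is at least 17. By independence, all s new upper coordinates agree with probability at most $17^{-s}\le1/Q$.

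When the new upper coordinates differ, $z(u)-z(u')$ is a nonzero integer of absolute value below $D^2$. It has at most $2w/\log Q$ prime factors above Q. By the standard Chebyshev-type estimate, $(Q,2Q]$ contains at least $Q/(3\log Q)$ primes. Hence q divides the difference with probability at most $6w/Q$. This proves (4).

Now cut the run of Proposition 1 into consecutive pieces $\Pi_1,\dots,\Pi_k$ of exactly $8s$ atoms, followed by a shorter, possibly empty, piece. Then $k\le w$. Call y an *i-th candidate* if it is the sum of $\Pi_1,\dots,\Pi_{i-1}$ and of a subsequence of $\Pi_i$.

Choose any i-th candidate $y_i$ for each $i\le k$, and put $y_0=0$ and $y_{k+1}=x^*$. Each difference $y_i-y_{i-1}$ is the sum of a subsequence of at most two consecutive pieces, so it is a block. It remains only to find, for each i, a candidate whose image lies in W.

The piece $\Pi_i$ contains at least $4s$ different atoms. Their subsets give $2^{4s}=Q$ different candidates, all at most $x^*$. By Proposition 1, the images of these candidates form a set $A_i$ of Q elements. This set does not depend on the random choices.

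By (4), the expected number of ordered pairs in $A_i$ with equal values of h, diagonal pairs included, is at most $8wQ$. With probability at least $1-1/(10w)$ this number is at most $80w^2Q$. In that event the Cauchy–Schwarz inequality gives

$$|h(A_i)|\ge\frac{Q}{80w^2}\ge\frac{q}{160w^2}.$$

The set R then misses $h(A_i)$ with probability at most $e^{-10w}\le1/(10w)$. Summing both failure probabilities over $i\le k$ gives at most 1/5. ∎

We next use the fast Fourier transform in the following form. The sum of two subsets of an explicitly given product of cyclic groups, of total order N, can be computed in time $N(\log N)^{O(1)}$. An analysis including numerical precision is given in [5].

**Proposition 4.** The set W has size $\tilde O(D/2^s)$, and the algorithm runs in time $\tilde O(n+VD/2^s)$.

*Proof.* In Cases 0 and A, W is a subgroup of order at most $D/2^s$. A stage of instruction 2 needs only the members of Y whose first component lies in W. It is therefore one sum of sets in $W\times\mathbb Z_{2V+1}$.

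In Case B, let $D'$ be the product of the upper $d_i$. Then $D'\ge Q$. Indeed, either $D'=D$, or there are s upper factors, each at least 17.

Within one residue class of z modulo q, an element u is determined by its lower coordinates and by $\lfloor z(u)/q\rfloor$. As $z(u)<2^sD'$, the class fits in an array of size

$$(D/D')\,(2^sD'/Q+1)=O(D/8^s).$$

This bounds $|W|$.

The integer $z(u)+z(v)$ has digits $u_i+v_i$ in the mixed radix system with bases $2d_i$. It therefore determines the upper coordinates of $u+v$. Moreover,

$$z(u+v)=z(u)+z(v)-\gamma,$$

where $\gamma$ is one of the at most $2^s$ subset sums of the numbers $d_iP_i$.

Sort $X_{i-1}$ and Y by residue. For each $r,r'\in R$ and each $\gamma$, add the part of $X_{i-1}$ with residue r to the part of Y with residue $r'-r+\gamma$. Each such addition is a convolution in three sets of indices: the lower coordinates, the quotient $\lfloor z/q\rfloor$, and the rounded cost. Its size is $O(VD/8^s)$.

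Since both residues are known, each entry of the result determines $z(u)+z(v)$, and hence $u+v$. We retain the entries lying in $W\times\{0,\dots,V\}$. Every member of $X_i$ arises in this way. There are at most $|R|^22^s$ convolutions, so their total time is $\tilde O(VD/4^s)$.

Instructions 1, 3 and 4 take time $\tilde O(|\mathcal B|+V|W|)$, together with a sieve up to $2Q\le2\sqrt D$. Proposition 2 completes the proof. ∎

**Proposition 5.** Suppose the chain of Proposition 3 exists and $\mathrm{OPT}\le(V-K)\mu$. Then the output has cost at most $\mathrm{OPT}+K\mu$. If $\mathrm{OPT}=0$, it has cost 0.

*Proof.* The rounded costs of the steps of the chain total at most $\mathrm{OPT}/\mu+K\le V$, and they total 0 if $\mathrm{OPT}=0$. The chain therefore survives instruction 2, and instruction 3 selects a total that is no larger. The true cost of the output is at most $\mu$ times that total. ∎

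*Proof of Theorem 2.* Let U range over the powers of 2, from 1 to the first that is at least $D\max_jc_j$. For each U, run the algorithm with

$$\mu=\varepsilon U/(2K),\qquad V=\lceil2K/\varepsilon\rceil+K,$$

and keep the best output. If $\mathrm{OPT}\ge1$, then some U satisfies $\mathrm{OPT}\le U<2\,\mathrm{OPT}$. For this U, Proposition 5 bounds the error by $\varepsilon U/2\le\varepsilon\,\mathrm{OPT}$. The same proposition covers $\mathrm{OPT}=0$. Proposition 4 gives the time. ∎

*Proof of Theorem 1(a).* Take $\mathcal T=W\cup g(\mathcal B)\cup\{g_0\}$. It does not depend on c, and Propositions 2 and 4 bound its size.

Atoms are supported, by repeated doubling. Blocks are supported, by adding one atom at a time. In Case A each $pe_j$ is a block, so the atoms multiplied by p are supported by doubling as well. Every member of the chain of Proposition 3 is then supported in turn. ∎

## 5. A Variation Giving Exact Solutions

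If all coordinates of $x^*$ are small, Theorem 2 can be run with enough accuracy to be exact. If some coordinate is large, that variable can itself be used to steer the recursion into a small set.

**Proposition 6.** Let $H\ge1$ be an integer and let $c\ge0$ be arbitrary. There is a deterministic procedure using $\tilde O(n^2D/H)$ operations that outputs only feasible solutions of (1), and outputs an optimal one if some $x_j^*\ge H$.

*Proof.* If $H\ge D$, there is nothing to do, by (3). Otherwise put $h=\lceil H/(2w)\rceil$. Do the following for each j such that $g_j$ has order at least h.

Fix a base point in each coset of the subgroup $\langle g_j\rangle$, taking 0 in the subgroup itself. The *position* of an element is the least number of copies of $g_j$ leading to it from its base point. Base points and positions can be computed in time polynomial in w by integer linear algebra.

Let $W_j$ consist of the elements whose position is divisible by h. Then $|W_j|\le2D/h$. From any element, one reaches $W_j$ by adding at most $h-1$ copies of $g_j$.

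Form a network on $W_j$ with one additional terminal node and two kinds of arcs.

- For each node and each atom, an arc adds the atom and then the fewest copies of $g_j$ that return to $W_j$.
- From each node in the coset of $g_0$, an arc to the terminal adds the fewest copies of $g_j$ that reach $g_0$.

Charge each arc the cost of what it adds, and find a shortest path from 0 to the terminal. This takes $\tilde O(nD/h)$ operations. Keep the best solution over all j.

Suppose $x_j^*\ge H$. By Proposition 1 the order of $g_j$ exceeds H, so this j is tried. Follow the arcs belonging to the at most $2w$ atoms of $x^*$ whose index is not j. They use at most $2w(h-1)\le x_j^*$ copies of $g_j$. The unused copies lead to $g_0$, and the terminal arc needs no more than these. The path therefore costs at most OPT. ∎

*Proof of Theorem 3(a).* If $M>n^22^s$, Gomory's recursion already meets the bound. Otherwise put $H=\lceil n2^{s/2}/\sqrt M\rceil$. Run Proposition 6, run Theorem 2 with $\varepsilon=1/(1+MwH)$, and keep the better output.

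If some $x_j^*\ge H$, the first output is optimal. If not, then $\mathrm{OPT}\le MwH$. The error of the second output is then less than 1, and hence zero. The total time is

$$\tilde O(n+n^2D/H+MHD/2^s)=\tilde O(n\sqrt M\,D/2^{s/2}).\qquad∎$$

*Proof of Theorem 3(b).* We use the winner-gap argument of Beier and Vöcking [19]. Put $H=\lceil2^{s/3}\rceil$ and $\eta=1/(20nH\phi)$. Run Proposition 6. Also run the algorithm of Section 3 with $\mu=\eta/K$ and $V=\lceil wH/\mu\rceil+K$. Keep the better output. The number of operations is

$$\tilde O(n^2D/H+n\phi H^2D/2^s),$$

which is within the stated bound.

We need only consider the event that all $x_j^*<H$. Then $\mathrm{OPT}\le wH$. By Propositions 3 and 5, the second output is within $\eta$ of OPT, except with probability at most 1/5.

Fix j and all costs other than $c_j$. For $0\le k<H$, let $I_k$ be the set of values $c_j\ge0$ at which some optimal solution has j-th coordinate k. This set is an interval, and a single solution is optimal throughout it.

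Suppose that $x_j^*=k$ and that a feasible x with $x_j\ne k$ costs at most $\mathrm{OPT}+\eta$. Moving $c_j$ by more than $\eta$ in one of the two directions makes x cheaper than $x^*$. Hence $c_j$ lies in $I_k$ within $\eta$ of an endpoint. Over all $k<H$, such values have total length at most $2H\eta$.

The probability that this happens for some j is at most $2nH\eta\phi=1/10$. Otherwise $x^*$ is the only solution within $\eta$ of OPT. The total failure probability is thus at most $1/5+1/10<1/3$. ∎

## 6. Accommodating Additional Constraints

*Proof of Theorem 4.* Let A have r rows. We may assume $r\ge1$, and we have $r\le\log S$. Replace the i-th equation by the corresponding congruence modulo $b_i+1$. This gives a problem of the form (1) in a group of order S.

Since $A\ge0$, every solution x of the new problem satisfies $(Ax)_i=b_i+k_i(b_i+1)$ with integers $k_i\ge0$. Define the linear function

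$$\pi(x)=\sum_i\frac{(Ax)_i}{b_i+1}=\pi_0+\sum_ik_i,\qquad \pi_0=\sum_i\frac{b_i}{b_i+1}<r .$$

Assume that (2) is feasible, with optimal value OPT. The argument of Proposition 1 applies to (2) and gives $\mathrm{OPT}\le S\max_jc_j$. By trying powers of 2, we may suppose that we know U with $\mathrm{OPT}\le U\le\max(1,2\,\mathrm{OPT})$.

Give the group problem the objective $cx+3U\pi(x)$, which becomes integral when multiplied by S. Its optimal value is at most $\mathrm{OPT}+3U\pi_0\le4rU$. Theorem 2, with accuracy $\varepsilon/(8r)$, returns x with

$$cx+3U\sum_ik_i\le\mathrm{OPT}+\varepsilon U/2<3U .$$

Thus every $k_i$ is zero, and x is feasible for (2). Its cost is at most $(1+\varepsilon)\mathrm{OPT}$. When $\mathrm{OPT}=0$, this follows from integrality. Outputs for other values of U are checked against $Ax=b$ before being accepted.

For the exact statement, argue as for Theorem 3(a), applying Proposition 6 to the penalized problem with $U=SM$. That problem has the same optimal solutions as (2). If its lexicographically smallest optimum has a coordinate at least H, then Proposition 6 solves it. Otherwise $\mathrm{OPT}\le MH\log S$, and the approximation just described is exact for $\varepsilon=1/(1+MH\log S)$. ∎

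**Remark 1.** Take G trivial and a single equation $\sum a_jx_j=T$ with $T\ge2$. Unbounded subset sum is then decided in randomized time

$$\tilde O\bigl(n+T^{1-\Omega(1/\log(2+n/\log T))}\bigr).$$

Making change with the fewest coins takes a bound of the same form multiplied by n.

**Remark 2.** Glover's restrictions $\sum x_j=L$ and $\sum x_j\le L$ each need one row, the second with a slack variable. They multiply S by $L+1$. An upper bound $x_j\le B_j$ likewise multiplies S by $B_j+1$.

**Remark 3.** For $G=\mathbb Z_2^r$ and unit costs, $\mathrm{OPT}\le r$, so Theorem 2 with $\varepsilon=1/(r+1)$ is exact. Consider a binary linear code with n coordinates and r parity checks. A word of least weight with a prescribed syndrome can be found in randomized time $\tilde O(n+2^{r(1-\delta)})$, where $\delta=1/(512\log(2+n/r))$.

## 7. A Limit on the Size of the Table

The argument below uses a balanced node of a decomposition tree, as in the monotone circuit bounds of Jerrum and Snir [12].

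*Proof of Theorem 1(b).* Choose $v_1,\dots,v_{6\ell}\in\mathbb Z_P^\ell$ so that any $2\ell$ of them span $\mathbb Z_P^\ell$. Such vectors exist. For a random choice, a given $2\ell$ of them lie in a common hyperplane with probability less than $P^{-\ell}$, and there are at most $64^\ell<P^\ell$ subsets.

Let $G=\mathbb Z_P^\ell\times\mathbb Z_2^{6\ell}$. Introduce a variable for each $i\le6\ell$ and each $a\in\mathbb Z_P$, with group element $(av_i,e_i)$. Let $g_0=(0,\mathbf 1)$. Then D and n are as stated.

Draw $(a_1,\dots,a_{6\ell})$ uniformly from the solutions of $\sum a_iv_i=0$. Give the variables $(i,a_i)$ cost 1 and all other variables cost 2. Every feasible solution uses at least one variable for each i. Hence the unique optimum uses each variable $(i,a_i)$ once, and nothing else.

Suppose a table $\mathcal T$ supports this optimum. Decompose the optimum repeatedly, always passing to the larger summand, until at most $4\ell$ variables remain. At least $2\ell$ then remain. Thus $\mathcal T$ contains

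$$\Bigl(\sum_{i\in I}a_iv_i,\ \mathbf 1_I\Bigr)\quad\text{for some } I \text{ with } 2\ell\le|I|\le4\ell .$$

Fix such a set I. The vectors indexed by I span $\mathbb Z_P^\ell$, and so do the remaining vectors. Consequently the number of choices of the $a_i$ with

$$\sum_{i\in I}a_iv_i=u,\qquad \sum_{i\notin I}a_iv_i=-u$$

is the same for every u. The first component displayed above is therefore uniform.

Each element of $\mathcal T$ determines I through its second component. So a fixed table supports the optimum with probability at most $|\mathcal T|P^{-\ell}$. Averaging over a random table independent of the costs gives $\mathbb E|\mathcal T|\ge P^\ell/2$.

Finally, $w=\ell(6+\log P)$ and $n/w\le P/2$, so that $\lambda\le\log P$. It follows that $6\ell\le6w/\lambda$, and

$$P^\ell=D\,2^{-6\ell}\ge D^{1-6/\lambda}.\qquad∎$$

## 8. Concluding Remarks

For tables chosen independently of the costs, Theorem 1 shows that the exponent which can be saved has order $1/\log(2+n/\log D)$. We have made no effort to bring the constants 1/512 and 6 together. The lower bound concerns only such tables. It does not apply to methods that, like Glover's, let the costs decide which elements are generated.

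Two questions remain. First, our table supports an exact optimum for arbitrary real costs, but we can search it in time near its size only after rounding. We do not know whether the same time is attainable without rounding. Second, the proof allows successive blocks to use the same variable, which is harmless only when that variable is unbounded. We do not know whether the same saving is possible when every variable carries an upper bound and S is not enlarged to account for the bounds.
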